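\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.9in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title[The critical step size for Oja's flow]{The critical step size for Euler's
discretization of Oja's principal component flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oja's stochastic gradient ascent method for principal component analysis has an averaged
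differential equation. For a covariance matrix $A$ with simple positive eigenvalues, Liu and
Liu proved that this equation takes every orthonormal frame to a frame of eigenvectors. We
determine how far their theorem extends to discrete time. Consider the forward Euler scheme
with a fixed matrix $A$, step size $h$ and $p$ components, and let $\lambda_1$ be the largest
eigenvalue of $A$. In the worst case over $A$ and the initial frame, the critical value of
$h\lambda_1$ is $(\pi^4/2+o(1))/\log^2p$ as $p\to\infty$. For large $p$, a fixed factor below
this value gives convergence from every orthonormal frame, whatever the spectral gaps and the
condition number. A fixed factor above it, the iterates tend to infinity for an open set of
matrices and orthonormal frames, although the principal frame is still linearly stable. Hence
no bound on $h\lambda_1$ that is independent of $p$ ensures global convergence. We also find
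the limiting worst-case size of the iterates below the threshold. The convergence proof uses
an invariant set described by majorization. The divergent examples are locally Toeplitz
matrices whose symbols blow up in the manner of the tangent function.
\end{abstract}
\maketitle

\section{Introduction}

Let $x\in\R^n$ be a centered random vector with covariance matrix $A=\mathbb E[xx^T]$.
Principal component analysis (PCA) asks for the $p$ leading eigenvectors of $A$. The
stochastic gradient ascent (SGA) method of Oja and Karhunen \cite{OK,Oja92} estimates them from
a stream of samples. In its first order form, a sample $x$ changes the estimates
$w_1,\dots,w_p$ by
\begin{equation}\label{eq:SGA}
 w_j\ \longmapsto\ w_j+h\,(x^Tw_j)\Big[x-(x^Tw_j)w_j-2\sum_{i<j}(x^Tw_i)w_i\Big],
\end{equation}
where $h>0$ is the step size. No orthonormalization is performed. The update of $w_j$ involves
only $w_1,\dots,w_j$, a property called semi-decoupling in \cite{LL}.

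\subsection{The corresponding differential and difference equations}
Averaging \eqref{eq:SGA} over $x$ gives a deterministic iteration for $W=[w_1,\dots,w_p]$:
\begin{equation}\label{eq:Euler}
 w_j(k+1)=w_j+h\Big[Aw_j-(w_j^TAw_j)w_j-2\sum_{i<j}(w_i^TAw_j)w_i\Big],\qquad 1\le j\le p,
\end{equation}
with the right side evaluated at step $k$. This is the forward Euler scheme for Oja's flow
\begin{equation}\label{eq:ODE}
 \dot w_j=Aw_j-(w_j^TAw_j)w_j-2\sum_{i<j}(w_i^TAw_j)w_i,\qquad 1\le j\le p.
\end{equation}
The iteration depends only on the product $hA$. We therefore normalize the eigenvalues of $A$
and, as in \cite{LL}, take them simple and positive:
\begin{equation}\label{eq:spec}
 1\ge\lambda_1>\lambda_2>\dots>\lambda_n>0.
\end{equation}
An \emph{eigenframe} is an $n\times p$ matrix whose columns are orthonormal eigenvectors of
$A$. It is \emph{principal} if its $j$th column belongs to $\lambda_j$ for every $j$.

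\subsection{Previous results and unsolved problems}
The closest earlier work is that of Liu and Liu \cite{LL}. They showed that \eqref{eq:ODE}
preserves orthonormality and that every orthonormal frame converges to an eigenframe
\cite[Lemma 1.1, Theorem 5.1]{LL}. They also described the stable manifolds and proved
exponential convergence. Their solution formula expresses $W(t)$ as the orthogonal factor of
$e^{At}W(0)$, the factorization that also solves the Toda flow \cite{DNT}. None of these
results restricts $p$.

Less is known in discrete time, where orthonormality is lost. For $p=1$, the iteration
\eqref{eq:Euler} was studied by Zufiria \cite{Zuf} and by Yi, Ye, Lv and Tan \cite{YYLT}, and
convergence rates for \eqref{eq:SGA} were proved by Chou and Wang \cite{CW}. Karhunen
\cite{Kar} gave conditions for boundedness of the symmetric subspace rule, which has no
triangular term. For \eqref{eq:SGA} with general $p$, Liu and Liu \cite[Lemma 3.1]{LL2} proved
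boundedness on a finite time interval, for step sizes that are small in terms of that interval.

To our knowledge, it has not been determined which step sizes preserve the global convergence
theorem of \cite{LL}. Linearization suggests that $p$ plays no role: a principal eigenframe is
a linearly stable fixed point of \eqref{eq:Euler} whenever $h\lambda_1<1$, see \eqref{eq:mult}.
We show that this suggestion is wrong.

\subsection{Main results}
Let $h^*_{n,p}$ be the supremum of all $h$ such that \eqref{eq:Euler} converges to an
eigenframe for every $A$ satisfying \eqref{eq:spec} and every orthonormal $W(0)$. Our main
result, Corollary \ref{cor:main}, is
\begin{equation}\label{eq:main}
 h^*_{n,p}=\frac{\pi^4/2+o(1)}{\log^2p}\qquad\text{as }p\to\infty,\text{ uniformly in }n\ge p.
\end{equation}
To describe the two sides of the threshold, put
\begin{equation}\label{eq:hp}
 h_p(\omega):=\frac{2\pi^2\omega^2}{\log^2p},\qquad\omega>0.
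\end{equation}
The critical value is $\omega=\pi/2$. In the following statements $\omega$ is fixed, $p$ is
large, and $A$ satisfies \eqref{eq:spec}.

First, let $\omega<\pi/2$ and $h\le h_p(\omega)$. Then every initial matrix with
$\frac12I\preceq W(0)^TW(0)\preceq I$ converges to an eigenframe, and Lebesgue almost every
such matrix converges to a principal one (Theorem \ref{thm:conv}). The restriction on $h$ does
not involve the spectral gaps or $\lambda_n$.

Second, for $\omega<\pi/2$ and $h=h_p(\omega)$, the worst-case size of the iterates has an
explicit limit (Theorems \ref{thm:bound} and \ref{thm:attained}):
\begin{equation}\label{eq:sec}
 \sup_{A,\ W(0)\text{ orthonormal},\ k\ge0}\|W(k)^TAW(k)\|\longrightarrow\sec^2\omega
 \qquad(p\to\infty).
\end{equation}
Along the flow \eqref{eq:ODE}, the same norm never exceeds $1$.

Third, let $\omega>\pi/2$ and $h\ge h_p(\omega)$. Then $\|W(k)\|\to\infty$ for a nonempty open
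set of pairs $(A,W(0))$ with $W(0)$ orthonormal (Theorem \ref{thm:div}).

The constant arises as follows. On orthogonal matrices, \eqref{eq:ODE} is a rotation generated
by a triangular truncation of $H=W^TAW$. An Euler step lengthens a rotating vector, and the
cubic term shortens it again. Suppose that the $j$th eigenvalue of $H$ is about $f(\xi)$, where
$\xi=\omega\log(p/j)/\log p$. Then the $j$th rotation speed can be of order
$\log p\int_0^\xi f$, and the two effects balance when
\[
 f(\xi)=1+\Big(\int_0^\xi f\Big)^2,\qquad\text{that is,}\qquad f(\xi)=\sec^2\xi .
\]
Such a balance is possible on all of $[0,\omega]$ exactly when $\omega<\pi/2$.

Several of our tools are classical. The logarithmic growth of triangular truncation is due to
Kwapie\'n and Pe{\l}czy\'nski \cite{KP}; see \cite{ACN} for its asymptotic constant. Lemma
\ref{lem:trunc} is a finite-dimensional estimate of the type developed by Gohberg and Krein
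\cite{GK}, and is proved by their method of perturbation determinants. Our examples are locally
Toeplitz matrices in the spirit of \cite{Til}. The new ingredients are the invariant set of
Section \ref{sec:conv} and the construction of blow-up in Sections \ref{sec:model} and
\ref{sec:sharp}.

The results concern the averaged iteration \eqref{eq:Euler}, not the single-sample iteration
\eqref{eq:SGA}. They are asymptotic in $p$, and $\pi^4/(2\log^2p)$ falls below $1$ only when
$p$ exceeds about $10^3$. We do not control the condition number in our examples, so the
threshold for matrices of bounded condition number may be larger.

Section \ref{sec:prelim} rewrites the scheme and fixes notation. Section \ref{sec:conv} proves
convergence below the threshold. Section \ref{sec:model} introduces a scalar model and
transfers its solutions to matrices. Section \ref{sec:sharp} constructs the examples. The
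lemmas are proved in Section \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reformulation of \eqref{eq:Euler}}
For a square matrix $H$, define
\[
 \Sigma(H)_{jl}:=\sgn(j-l)H_{jl},\qquad T(H):=H-\Sigma(H).
\]
If $H$ is Hermitian, then $\Sigma(H)$ is skew-Hermitian. We mark the next iterate by a
superscript $+$. Then \eqref{eq:Euler} reads $W^+=W+hAW-hWT(W^TAW)$. For $X=A^{1/2}W$ this
becomes
\begin{equation}\label{eq:X}
 X^+=X+hAX-hX\,T(H),\qquad H=X^*X .
\end{equation}
The following lemma reduces divergence to a condition on a single iterate.

\begin{lemma}[escape]\label{lem:escape}
Let $0\preceq A\preceq I$ and $0<h\le1$. If $\|W(k)^TAW(k)\|>4/h$ for some $k$, then the
iterates of \eqref{eq:Euler} tend to infinity in norm.
\end{lemma}

We will also use \eqref{eq:X} with complex $N\times N$ matrices and Hermitian $A$. Replace each
entry $a+ib$ by the block $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. This
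preserves products, adjoints and operator norms. It commutes with $\Sigma$ on Hermitian
matrices, because their diagonal entries are real. Hence a complex solution of size $N$ gives a
real solution of size $2N$.

\subsection{Notations and standard facts}
We write $\|Z\|$ for the operator norm, $s_1(Z)\ge s_2(Z)\ge\cdots$ for the singular values,
$\|Z\|_{(r)}=\sum_{j\le r}s_j(Z)$ for the Ky Fan norms, and $\|Z\|_q$ for the Schatten norms.
For nonincreasing nonnegative sequences, $b\prec_wf$ means that
$\sum_{j\le r}b_j\le\sum_{j\le r}f_j$ for all $r$. Summation by parts then gives
\begin{equation}\label{eq:abel}
 \sum_{j\le r}b_jt_j\le\sum_{j\le r}f_jt_j\qquad\text{whenever }t_1\ge\dots\ge t_r\ge0 .
\end{equation}
For a function $b$ on the circle $\R/2\pi\Z$, the $L^q$ norm is $\|b\|_q$, and the conjugate
function is
\[
 \tilde b(\theta)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}
 b(\theta')\cot\frac{\theta-\theta'}2\dd\theta' .
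\]
Its Fourier coefficients are $-i\sgn(d)\hat b(d)$. We use three published results.
\begin{enumerate}[(i)]
\item (Horn \cite[Section 3.3]{HJ}) For all $r$,
$\sum_{j\le r}s_j(YZ)^2\le\sum_{j\le r}s_j(Y)^2s_j(Z)^2$.
\item (M. Riesz \cite[Chapter VII]{Zyg}) For $1<q<\infty$, $\|\tilde b\|_q\le C_q\|b\|_q$.
\item (Macaev \cite[Chapter III]{GK}) For $1<q<\infty$, $\|\Sigma(Z)\|_q\le C_q\|Z\|_q$ for all
square matrices $Z$, with $C_q$ independent of their size.
\end{enumerate}
Logarithms are natural. The positive constants $c$ and $C$ may change from line to line. They
never depend on $n$, $p$, $h$, $k$, $A$ or $W(0)$.

\section{Convergence analysis below the critical step size}\label{sec:conv}

\subsection{An invariant set}
To reach the sharp constant we bound all singular values of $\Sigma(H)$, and not only the
largest.

\begin{lemma}[triangular truncation]\label{lem:trunc}
Let $H$ be a real positive semidefinite $p\times p$ matrix with eigenvalues
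$b_1\ge\dots\ge b_p$, and suppose that $b\prec_wf$. Then
\[
 s_l(\Sigma(H))\le2f_1+\frac1\pi\sum_{j=l+1}^p\frac{f_j}j,\qquad1\le l\le p .
\]
\end{lemma}

\begin{theorem}[boundedness]\label{thm:bound}
Fix $0<\omega<\pi/2$ and $\eta>0$. There is $p_0$ with the following property. If
$n\ge p\ge p_0$, $0\preceq A\preceq I$, $0<h\le h_p(\omega)$ and $W(0)^TW(0)\preceq I$, then
\[
 \|W(k)^TAW(k)\|\le\sec^2\omega+\eta\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Choose $\alpha>1$ with $\alpha\omega<\pi/2$ and
$\alpha^2\sec^2(\alpha\omega)\le\sec^2\omega+\eta$. On $[0,\omega]$ put
\[
 F(\xi)=\alpha\tan(\alpha\xi),\qquad f=F'=\alpha^2+F^2 .
\]
Let $L=\log p$, $\xi_j=\omega\log(p/j)/L$, $f_j=f(\xi_j)$ and
$\bar f_r=r^{-1}\sum_{j\le r}f_j$. Let $b_1\ge\dots\ge b_p$ be the eigenvalues of $H=X^TX$.
Initially $b_j\le1\le f_j$. It suffices to show that one step of \eqref{eq:X} preserves the
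relation $b\prec_w(f_j)$. All implied constants below depend only on $\omega$ and $\alpha$.

Assume this relation and write $\Sigma=\Sigma(H)$. Comparing the sum in Lemma \ref{lem:trunc}
with an integral gives
\begin{equation}\label{eq:tau}
 s_j(\Sigma)\le\tau_j:=2f_1+\frac L{\pi\omega}F(\xi_j),\qquad
 h\tau_j^2\le2F(\xi_j)^2+O(1/L).
\end{equation}
The matrix $B=XX^T$ has the same nonzero eigenvalues as $H$. We have
$X^+=X(I+h\Sigma)+h(A-B)X$, where $\Sigma$ is skew-symmetric and $\|\Sigma\|=O(L)$. Since
$h^2L=O(h/L)$, multiplying out gives
\begin{equation}\label{eq:Bplus}
 B^+=(I+hA)(B-2hB^2)(I+hA)+h^2(X\Sigma)(X\Sigma)^T+O(h/L)
\end{equation}
in operator norm.

Fix $r\le p$. For large $p$, the function $t-2ht^2$ is nonnegative, increasing and concave on
$[0,f_1]$. By Jensen's inequality, the $r$th Ky Fan norm of the first term in \eqref{eq:Bplus}
is at most $r(1+h)^2(\bar f_r-2h\bar f_r^2)$. By Horn's inequality and \eqref{eq:abel}, that of
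the second term is at most $h^2\sum_{j\le r}f_j\tau_j^2$. The functions $f$ and $fF^2$ are
Lipschitz, and
\[
 \frac1r\sum_{j\le r}|\xi_j-\xi_r|=\frac\omega{rL}\log\frac{r^r}{r!}\le\frac\omega L .
\]
So their averages over $\xi_1,\dots,\xi_r$ differ from their values at $\xi_r$ by $O(1/L)$.
Together with \eqref{eq:tau}, this yields
\begin{align*}
 \frac1r\|B^+\|_{(r)}
 &\le\bar f_r+2hf(\xi_r)\big[1-f(\xi_r)+F(\xi_r)^2\big]+O(h/L)\\
 &\le\bar f_r-2h(\alpha^2-1)+O(h/L).
\end{align*}
For large $p$ the right side is at most $\bar f_r$, uniformly in $r$.
\end{proof}

\subsection{Convergence to equilibria}
The iteration also has fixed points with zero columns. The next lemma keeps the iterates away
from them.

\begin{lemma}[nondegeneracy]\label{lem:gram}
If $A\succeq0$, $W^TW\succeq\frac12I$ and $h\|W^TAW\|\le\frac12$, then
$(W^+)^TW^+\succeq\frac12I$.
\end{lemma}

\begin{theorem}[convergence]\label{thm:conv}
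Fix $0<\omega<\pi/2$. There is $p_0$ such that the following holds whenever $n\ge p\ge p_0$,
$A$ satisfies \eqref{eq:spec} and $0<h\le h_p(\omega)$. For every $W(0)$ with
$\frac12I\preceq W(0)^TW(0)\preceq I$, the iterates of \eqref{eq:Euler} converge to an
eigenframe. For Lebesgue almost every such $W(0)\in\R^{n\times p}$, the limit is principal.
\end{theorem}

\begin{proof}
We may take $A$ diagonal, with eigenvectors $e_1,\dots,e_n$. For large $p$, Theorem
\ref{thm:bound} gives $h\le\frac14$ and $h\|W(k)^TAW(k)\|\le\frac14$. Thus $W(k)$ is bounded,
because $A\succ0$. By Lemma \ref{lem:gram}, $W(k)^TW(k)\succeq\frac12I$ for all $k$.

Suppose inductively that $w_i(k)$ converges to $e_{\sigma(i)}$ or $-e_{\sigma(i)}$ for each
$i<j$, with distinct indices $\sigma(i)$. Then $w=w_j$ satisfies
\[
 w(k+1)=\big(I+h(A_j-\rho_kI)\big)w(k)+o(1),\qquad\rho_k=w(k)^TAw(k).
\]
Here $A_j$ is obtained from $A$ by changing the signs of
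$\lambda_{\sigma(1)},\dots,\lambda_{\sigma(j-1)}$. Its eigenvalues are distinct, and the
diagonal entries of $I+h(A_j-\rho_kI)$ lie in $[\frac12,\frac54]$.

Choose a gap in the spectrum of $A_j$. Write $w=w^>+w^<$ for the components above and below it,
and put $t_k=|w^<(k)|/|w^>(k)|\in[0,\infty]$. Since $|w|^2\ge\frac12$, there is $\kappa<1$ such
that, for each fixed $K>0$, we have $t_{k+1}\le\kappa t_k+o(1)$ whenever $t_k\le K$. Hence
either $t_k\to\infty$ or $t_k\to0$. This holds for every gap, so all coordinates of $w(k)$ but
one tend to zero.

Call the remaining index $\sigma(j)$. It differs from the earlier indices, since otherwise the
smallest singular value of $W(k)$ would tend to zero. With $\lambda=\lambda_{\sigma(j)}$, the
corresponding coordinate $z_k$ eventually satisfies
\[
 z_{k+1}=z_k\big(1+h\lambda(1-z_k^2)\big)+o(1),\qquad|z_k|\ge\tfrac12,\qquad
 h\lambda z_k^2\le\tfrac14 .
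\]
Its sign is therefore eventually constant, say positive. Then
\[
 z_{k+1}-1=(z_k-1)\big(1-h\lambda z_k(1+z_k)\big)+o(1),\qquad
 \tfrac34h\lambda\le h\lambda z_k(1+z_k)\le\tfrac34,
\]
so $z_k\to1$. This completes the induction.

By semi-decoupling, the Jacobian of the step map at an eigenframe is block triangular. Its
eigenvalues, indexed by $i\le n$ and $j\le p$, are
\begin{equation}\label{eq:mult}
 \begin{cases}
 1-h(\lambda_{\sigma(j)}+\lambda_i),&i\in\{\sigma(1),\dots,\sigma(j)\},\\
 1-h(\lambda_{\sigma(j)}-\lambda_i),&\text{otherwise}.
 \end{cases}
\end{equation}
They are positive and different from $1$. If the frame is not principal, one of them exceeds
$1$, so its local stable manifold is a null set. We conclude by a standard argument, as in
\cite{LSJR}. The step map is polynomial and its Jacobian determinant is not identically zero,
so preimages of null sets are null. The points converging to a nonprincipal eigenframe lie in a
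countable union of iterated preimages of these local stable manifolds.
\end{proof}

\section{A scalar model on the circle}\label{sec:model}

\subsection{The recursion and its logarithmic variable}
For a continuous function $b$ on the circle, let $\mathcal L(b)=(\hat b(j-l))_{j,l\in\Z}$ be its
Laurent matrix. Then $\mathcal L$ is multiplicative, $\|\mathcal L(b)\|=\|b\|_\infty$, and
$\Sigma(\mathcal L(b))$ has the entries of $\mathcal L(i\tilde b)$. For Laurent matrices with
$X(0)=A^{1/2}$, the iteration \eqref{eq:X} becomes
\begin{equation}\label{eq:scalar}
 x_{k+1}=x_k\big(1+ha-hb_k+ih\tilde b_k\big),\qquad b_k=|x_k|^2,\qquad a=x_0^2,\quad x_0\ge0 .
\end{equation}
On the arc $0<\theta<\pi$ we use the variables
\begin{equation}\label{eq:xi}
 u=-\log\tan\frac\theta2,\qquad\xi=\frac{\eps u}\pi,\qquad\text{where }\eps=\sqrt{h/2}.
\end{equation}
A compactly supported function of $\xi$ is regarded as a function on the circle that vanishes
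off this arc. We need a family of solutions, with a parameter $s$ that will switch the matrix
off near its first and last rows.

\begin{definition}
A \emph{profile of length $\ell$} is a Lipschitz function $\phi:[0,1]\times\R\to[0,1]$ such that
$\phi(s,\xi)=0$ if $s\in\{0,1\}$ or $\xi\notin[0,\ell]$.
\end{definition}

Fix a profile, independent of $h$. Let $x_k=x_k^s$ solve \eqref{eq:scalar} with
$x_0=\phi(s,\cdot)$. We usually omit $s$. By the theorem of Riesz, $x_k$, $b_k$ and
$\tilde b_k$ belong to $W^{1,q}$ for every $q<\infty$, with norms bounded in $s$. The support
of $x_k$ lies in that of $x_0$. Put
\begin{equation}\label{eq:budget}
 \beta_k=\sup_s\|b_k\|_\infty,\qquad
 \zeta_k=1+h+h\beta_k+h^2\sup_s\|\tilde b_k\|_\infty^2,\qquad
 \Lambda_k=\prod_{j<k}\zeta_j .
\end{equation}
The factor multiplying $x_k$ in \eqref{eq:scalar} has modulus at most $\zeta_k$, so
$\beta_k\le\Lambda_k^2$. Powers of $\Lambda_k$ will bound the growth of perturbations. We call
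$k$ \emph{regular} if $\log\Lambda_k\le h^{-0.01}$. All steps before a regular step are regular.
From now on $h\to0$, and constants may depend on the profile but not on $s$.

\begin{lemma}[local form of the conjugate function]\label{lem:local}
Let $k$ be regular and put $F_k(\xi)=\int_0^\xi b_k(\xi')\dd\xi'$. On the arc $0<\theta<\pi$,
\begin{equation}\label{eq:E}
 -\eps\tilde b_k=F_k+E_k,\qquad|E_k|\le Ch^{0.49}\big(1+\|b_k\|_\infty\big).
\end{equation}
On the rest of the circle, $\eps|\tilde b_k|\le F_k(\ell)$. If the profile vanishes for
$\xi_1\le\xi\le\xi_2$, where $\xi_1<\xi_2$, then \eqref{eq:E} holds on $[0,\xi_1]$ with
$\max_{[0,\xi_1]}b_k$ in place of $\|b_k\|_\infty$.
\end{lemma}

For regular $k$ we therefore have
\begin{gather}
 b_{k+1}=b_kr_k,\qquad r_k=(1+ha-hb_k)^2+2h(F_k+E_k)^2,\label{eq:r}\\
 \zeta_k\le1+h+h\beta_k+2h\sup_s\big(F_k(\ell)+\|E_k\|_\infty\big)^2\le1+Ch(1+\beta_k)^2 .
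 \label{eq:zeta}
\end{gather}

\subsection{Passage to finite matrices}
Fix a smooth function $\psi:\R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on
$[-\frac14,\frac14]$, with $\sum_{\nu\in\Z}\psi(t-\nu)^2=1$. Let $D,J\ge4$ be integers. Let
$\Psi_\nu$ be the diagonal matrix with entries $\psi(j/D-\nu)$, $j\in\Z$. Consider sequences
$f=(f_\nu)_{\nu\in\Z}$ of continuous functions on the circle, with $f_\nu=0$ unless $0<\nu<J$.
Define
\[
 \Op(f)=\sum_\nu\Psi_\nu\mathcal L(f_\nu)\Psi_\nu,\qquad
 \|f\|_\infty=\max_\nu\|f_\nu\|_\infty .
\]
This matrix is supported on the indices $1,\dots,N$, where $N=DJ$, and we regard it as an
$N\times N$ matrix. For a fixed $q\in[2,\infty)$, we call $f$ \emph{$\rho$-slow} if
\[
 \|f_{\nu+1}-f_\nu\|_\infty\le\rho,\qquad
 \|f_\nu(\cdot+\tau/D)-f_\nu\|_\infty\le\rho|\tau|^{1-1/q}\qquad(\nu\in\Z,\ \tau\in\R).
\]

\begin{lemma}[locally Toeplitz matrices]\label{lem:op}
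The map $\Op$ is linear and preserves adjoints and positivity. It satisfies
$\|\Op(f)\|\le\|f\|_\infty$, and $\Sigma(\Op(f))=\Op(i\tilde f)$ if the functions $\tilde f_\nu$
are continuous. If $g$ is $\rho$-slow, then
\[
 \|\Op(f)\Op(g)-\Op(fg)\|\le C\rho\|f\|_\infty,\qquad\|\Op(g)\|\ge\|g\|_\infty-C\rho,
\]
where $C$ depends only on $\psi$ and $q$.
\end{lemma}

\begin{proposition}[transfer]\label{prop:transfer}
Fix a profile of length $\ell$ and a number $\omega>\ell$. Let $h=h_p(\omega)$, and suppose that
$k=k(p)$ satisfies $\Lambda_k\le h^{-C}$. Then for all large $p$ and all $n\ge p$, there is a
real symmetric $A$ with $1>\lambda_1>\dots>\lambda_n>0$ such that \eqref{eq:Euler}, started from
the first $p$ columns of $I_n$, satisfies
\[
 \|W(k)^TAW(k)\|^{1/2}\ge\beta_k^{1/2}-o(1).
\]
The error term does not depend on $n$.
\end{proposition}

\begin{proof}
Put $R=e^{\pi\ell/\eps}$. It exceeds every fixed power of $1/h$ as $h\to0$, and
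$p=R^{\omega/\ell}$ by \eqref{eq:hp}. Fix $\kappa>0$ with $1+2\kappa<\omega/\ell$, and then
$q\ge4(1+2\kappa)/\kappa$. Set $J=\lceil R^\kappa\rceil$ and $D=\lceil R^{1+\kappa}\rceil$. For
large $p$,
\[
 2N\le p,\qquad N^{1/q}\le CR^{\kappa/4}.
\]
The hypothesis implies that $k$, the numbers $\beta_j$ for $j\le k$, and the norms
$\|\tilde b_j\|_\infty$ for $j<k$ are at most $h^{-C}$.

\emph{Step 1: the symbols vary slowly.} Let $x_j$ and $x_j'$ be members of the family, or
translates of members in $\theta$. Both solve \eqref{eq:scalar}. We have
\[
 \|a-a'\|_q\le2\|x_0-x_0'\|_q,\qquad\|b_j-b_j'\|_q\le2\beta_j^{1/2}\|x_j-x_j'\|_q .
\]
Subtracting the two recursions and using the theorem of Riesz, we find
\[
 \|x_{j+1}-x_{j+1}'\|_q\le\big(\zeta_j+Ch(1+\beta_j)\big)\max_{i\le j}\|x_i-x_i'\|_q
 \le\zeta_j^C\max_{i\le j}\|x_i-x_i'\|_q .
\]
Thus $\|x_j-x_j'\|_q\le h^{-C}\|x_0-x_0'\|_q$ for $j\le k$. On the support of $x_0$ we have
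$|\mathrm du/\mathrm d\theta|=\cosh u\le R$. Consequently each of $f=x_j,b_j,\tilde b_j$, for
$j\le k$, satisfies
\[
 \|\partial_\theta f^s\|_q\le h^{-C}R,\qquad\|f^s-f^{s'}\|_q\le h^{-C}|s-s'| .
\]
For $g\in W^{1,q}$, H\"older's inequality and averaging over an arc of length $1/D$ give
\[
 \|g(\cdot+t)-g\|_\infty\le|t|^{1-1/q}\|\partial_\theta g\|_q,\qquad
 \|g\|_\infty\le D^{1/q}\big(\|g\|_q+D^{-1}\|\partial_\theta g\|_q\big).
\]
Put $f_\nu=f^{\nu/J}$ for $0\le\nu\le J$, and $f_\nu=0$ otherwise. These sequences are
$\rho$-slow with $\rho=h^{-C}R^{-3\kappa/4}$. Also $\|x_k^s-x_k^{s'}\|_\infty\le\rho$ whenever
$|s-s'|\le1/J$.

\emph{Step 2: an approximate solution.} Put $Y_j=\Op(x_j)$ and $A=Y_0^2$. By Lemma
\ref{lem:op},
\[
 0\preceq A\preceq I,\qquad Y_0=A^{1/2},\qquad\|Y_j\|^2\le\beta_j,\qquad
 \|Y_k\|\ge\beta_k^{1/2}-o(1).
\]
The same lemma bounds $A-\Op(a)$ and $Y_j^*Y_j-\Op(b_j)$ by $h^{-C}\rho$ in operator norm. Using
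$\|Z\|_q\le N^{1/q}\|Z\|$ and Macaev's theorem, we get
\begin{equation}\label{eq:Tapprox}
 \|T(Y_j^*Y_j)-\Op(b_j-i\tilde b_j)\|_q\le h^{-C}R^{-\kappa/2}.
\end{equation}
Let $\mathcal F$ be the step map in \eqref{eq:X}. Apply the product estimate to $ax_j$ and to
$x_j(b_j-i\tilde b_j)$. For $j<k$ and large $p$, we obtain
\begin{equation}\label{eq:residual}
 \|\mathcal F(Y_j)-Y_{j+1}\|_q\le R^{-\kappa/3}.
\end{equation}

\emph{Step 3: the exact solution stays close.} Let $X_0=Y_0$, $X_{j+1}=\mathcal F(X_j)$ and
$\Delta_j=X_j-Y_j$. Then
\[
 \mathcal F(X_j)-\mathcal F(Y_j)=\Delta_j\big(I-hT(Y_j^*Y_j)\big)+hA\Delta_j
 -hX_jT(X_j^*X_j-Y_j^*Y_j).
\]
The matrix $\Op(i\tilde b_j)$ is skew-Hermitian, so
$\|I+h\Op(i\tilde b_j)\|\le1+h^2\sup_s\|\tilde b_j\|_\infty^2$. By \eqref{eq:Tapprox},
$\|I-hT(Y_j^*Y_j)\|\le\zeta_j$. As long as $\|\Delta_j\|_q\le1$, Macaev's theorem bounds the
Schatten norm of the other two terms by $Ch(1+\beta_j)\|\Delta_j\|_q$. With
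\eqref{eq:residual}, this gives
\[
 \|\Delta_{j+1}\|_q\le\zeta_j^C\|\Delta_j\|_q+R^{-\kappa/3}.
\]
By induction, $\|\Delta_j\|_q\le j\Lambda_j^CR^{-\kappa/3}=o(1)$ for all $j\le k$. Hence
$\|X_k\|\ge\beta_k^{1/2}-o(1)$.

Pass to real matrices of size $2N$, and pad $A$ with zeros to size $n$. By semi-decoupling, the
first $2N$ columns of $A^{1/2}W(k)$ are those of $X_k$, padded with zeros. Finally,
$W(k)^TAW(k)$ is continuous in $A$, and an arbitrarily small perturbation makes the eigenvalues
of $A$ simple and places them in $(0,1)$.
\end{proof}

\section{Sharpness of the step size}\label{sec:sharp}

We use the cutoffs $\chi_1(s)=\min\{1,4s,4(1-s)\}$ and $\chi_2(s)=\max\{0,1-|4s-2|\}$. Note that
$\chi_1=1$ wherever $\chi_2>0$.

\subsection{The first layer and the secant law}
As $h\to0$ with $t=kh$, the recursion \eqref{eq:r} formally becomes
\begin{equation}\label{eq:limit}
 \partial_tU=2U\Big[a-U+\Big(\int_0^\xi U(t,\xi')\dd\xi'\Big)^2\Big],\qquad U(0,\cdot)=a .
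\end{equation}

\begin{lemma}[first layer]\label{lem:first}
Let $0<\xi_1<\pi/2$, and suppose that the profile vanishes for $\xi_1\le\xi\le\pi/2$.
\begin{enumerate}[(i)]
\item For each $s$, equation \eqref{eq:limit} has a global solution in $C[0,\xi_1]$, and
$0\le U\le\sec^2\xi$.
\item For each fixed $t_1$, we have $\max_{[0,\xi_1]}|b_k-U(kh,\cdot)|\to0$ as $h\to0$,
uniformly over $s$ and over regular $k\le t_1/h$.
\item If $a=1$ on a subinterval of $[0,\xi_1]$ of length $\ell_0$, then
\[
 \liminf_{t\to\infty}\int_0^{\xi_1}U\dd\xi\ge\tan\ell_0,\qquad
 \liminf_{t\to\infty}\max_{[0,\xi_1]}U\ge\sec^2\ell_0 .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[optimality of the bound]\label{thm:attained}
Fix $0<\omega<\pi/2$ and $\eta>0$. For all large $p$ and all $n\ge p$, there are a matrix $A$
satisfying \eqref{eq:spec}, an orthonormal $W(0)$ and a step $k$ such that \eqref{eq:Euler} with
$h=h_p(\omega)$ satisfies $\|W(k)^TAW(k)\|\ge\sec^2\omega-\eta$.
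\end{theorem}

\begin{proof}
Choose $0<\ell_0<\xi_1<\omega$ with $\sec^2\ell_0>\sec^2\omega-\eta/2$. Let $\phi_1$ be a
Lipschitz function with values in $[0,1]$, supported in $[0,\xi_1]$ and equal to $1$ on an
interval of length $\ell_0$. Use the profile $\chi_1(s)\phi_1(\xi)$. By Lemma
\ref{lem:first}(iii), there is $t_1$ such that $\max U(t_1,\cdot)>\sec^2\omega-\eta/2$ for
$s=\frac12$.

If $k\le t_1/h$ is regular, then Lemma \ref{lem:first} and \eqref{eq:zeta} give
$\Lambda_{k+1}\le(1+Ch)^{k+1}\le C$. So for small $h$ all such $k$ are regular. Apply Lemma
\ref{lem:first}(ii) and Proposition \ref{prop:transfer} with $k=\lfloor t_1/h\rfloor$.
\end{proof}

\subsection{The second layer}
To apply Lemma \ref{lem:escape}, we must follow the recursion until $b_k$ is of order $1/h$.
The limit equation alone does not justify this. We therefore keep the first layer slightly
shorter than $\pi/2$, so that it stays bounded but has a large integral. This integral drives a
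second layer of small initial amplitude. We make the second layer vanish to high order at its
right endpoint, which keeps it from concentrating too fast. The damping term $-hb_k$ in
\eqref{eq:r} then remains negligible until the last few steps.

\begin{proposition}[blow-up of the scalar model]\label{prop:blow}
For every $\ell\in(\pi/2,2]$ there are a profile of length $\ell$ and a constant $C$ such that,
for every sufficiently small $h$, some step $k$ satisfies $\beta_k\ge5/h$ and
$\Lambda_k\le h^{-C}$.
\end{proposition}

\begin{proof}
Let $I_2=[\pi/2,\ell]$. Put $\phi_2(\xi)=(\xi-\pi/2)(\ell-\xi)^{12}$ on $I_2$, and $\phi_2=0$
elsewhere. Then $g=\phi_2^2$ satisfies
\begin{equation}\label{eq:g}
 g(\xi)\le(\ell-\xi)^{24},\qquad\int_\xi^\ell g\ge\frac{\ell-\xi}{25}\,g(\xi)\qquad(\xi\in I_2).
\end{equation}
Define constants $C_*$ and $\Gamma$, depending only on $\ell$, by
\[
 C_*=e^3\max\Big\{25,\Big(\int_{I_2}g\Big)^{-1}\Big\},\qquad\Gamma^{0.4}=200\,C_* .
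\]
By Lemma \ref{lem:first}(iii), we can choose $\xi_1<\pi/2$, a Lipschitz function
$\phi_1:\R\to[0,1]$ supported in $I_1=[0,\xi_1]$, and $t_0>0$ such that the solution of
\eqref{eq:limit} with $a=\phi_1^2$ has $\int_{I_1}U\ge\Gamma+1$ for all $t\ge t_0$. We take
\[
 \phi(s,\xi)=\chi_1(s)\phi_1(\xi)+\sqrt\delta\,\chi_2(s)\phi_2(\xi),\qquad
 t_1=t_0+\delta^{-1/2},\qquad k_0=\lceil t_0/h\rceil .
\]
Here $\delta>0$ is small in terms of the choices already made, and $h$ is small in terms of
$\delta$. For each $s$ put
\[
 G_k=\int_{I_1}b_k\dd\xi,\qquad m_k=\int_{I_2}b_k\dd\xi,\qquad\Phi_k=G_k+m_k,\qquad
 \mu_k=\max_{I_2}b_k,
\]
and let $M_k=\sup_sm_k$. By Lemma \ref{lem:first}, every regular $k\le t_1/h$ satisfies
\begin{equation}\label{eq:layer1}
 \max_{I_1}b_k\le\sec^2\xi_1+1,\qquad\text{and}\qquad
 G_k\ge\Gamma\quad\text{if }k\ge k_0\text{ and }\chi_2(s)>0 .
\end{equation}
If $\chi_2(s)=0$, the second layer is absent. In the estimates on $I_2$ we therefore assume
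$\chi_2(s)>0$. There we write $b_k=\delta\chi_2(s)^2g\,e^{y_k}$, where $y_k=\sum_{j<k}\log r_j$.
The estimates below show that $r_j>0$ wherever this notation is used.

\emph{Step 1: the initial period.} Suppose that $k\le k_0$ is regular and that $\mu_k\le1$ for
all $s$. By \eqref{eq:E}--\eqref{eq:zeta} and \eqref{eq:layer1}, we have $E_k=o(1)$,
$\zeta_k\le1+Ch$ and $|\log r_k|\le Ch$ on $I_2$. For small $h$ these constants can be taken
independent of $\delta$. If $\delta$ is small, induction shows for all $k\le k_0$ that
$\Lambda_k\le C$, $|y_k|\le C$ and $\mu_k\le C\delta\le1$. During this period $a$, $b_k$ and
$F_k$ vary by at most $C\delta$ over $I_2$, so $\osc_{I_2}\log r_k\le Ch\delta+o(h)$. Hence
\begin{equation}\label{eq:start}
 \osc_{I_2}y_{k_0}\le1,\qquad c\delta\le M_{k_0}\le1,
\end{equation}
with $c$ independent of $\delta$.

\emph{Step 2: the induction hypothesis.} Put $\hat r_k=1+2hF_k^2$, which is nondecreasing in
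$\xi$, and $d_k=\max_{I_2}|\log(r_k/\hat r_k)|$. Call $k\in[k_0,t_1/h]$ \emph{good} if it is
regular and, for all $s$ under consideration,
\begin{gather}
 M_j\le h^{-0.6},\qquad m_{j+1}\ge m_j\big(1+\tfrac13h\Phi_j^2\big)\qquad(k_0\le j<k),
 \label{eq:growth}\\
 \sum_{k_0\le j<k}d_j\le1 .\label{eq:dsum}
\end{gather}
Then $k_0$ is good, and so is every step between $k_0$ and a good step. We claim that every good
$k$ satisfies
\begin{equation}\label{eq:spread}
 \mu_k\le C_*m_k(1+m_k)^{1/2}.
\end{equation}
By \eqref{eq:start}, \eqref{eq:dsum} and the monotonicity of $\hat r_j$, we have
$y_k(\xi)\le y_k(\xi')+3$ for $\xi\le\xi'$. Integrating $b_k$ over $[\xi,\ell]$ and using
\eqref{eq:g} gives
\begin{equation}\label{eq:far}
 b_k(\xi)\le25e^3\,\frac{m_k}{\ell-\xi}.
\end{equation}
Next, $\Phi_j\ge1+m_j$, so \eqref{eq:growth} implies
$(1+m_{j+1})/(1+m_j)\ge1+\frac13hm_j\Phi_j$. It follows that
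\[
 \frac{\max_{I_2}\hat r_j}{\min_{I_2}\hat r_j}=\frac{1+2h\Phi_j^2}{1+2hG_j^2}
 \le1+4hm_j\Phi_j\le\Big(\frac{1+m_{j+1}}{1+m_j}\Big)^{12}.
\]
Thus $\osc_{I_2}y_k\le3+12\log(1+m_k)$, and by \eqref{eq:g},
\begin{equation}\label{eq:near}
 b_k(\xi)\le C_*m_k(1+m_k)^{12}(\ell-\xi)^{24}.
\end{equation}
Use \eqref{eq:far} when $\ell-\xi\ge(1+m_k)^{-1/2}$, and \eqref{eq:near} otherwise. This proves
\eqref{eq:spread}.

\emph{Step 3: the induction step.} Suppose that $k$ is good, $M_k\le h^{-0.6}$ and
$k+1\le t_1/h$. We show that $k+1$ is good and that $\Lambda_{k+1}\le h^{-C}$.

By \eqref{eq:spread}, $\mu_k\le Ch^{-0.9}$. By \eqref{eq:E} and \eqref{eq:layer1},
$|E_k|\le Ch^{0.49}(1+\mu_k)$. Also
$F_k/\hat r_k\le\min\{\Phi_k,h^{-1/2}\}\le\Phi_k^{0.1}h^{-0.45}$. On $I_2$ we therefore have
\begin{align*}
 \Big|\frac{r_k}{\hat r_k}-1\Big|
 &\le3h(\delta+\mu_k)+\frac{4hF_k|E_k|}{\hat r_k}+2hE_k^2\\
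 &\le3h(\delta+\mu_k)+Ch^{1.04}\Phi_k^{0.1}(1+\mu_k)
 \le4h\big(\delta+\mu_k\Phi_k^{0.1}\big).
\end{align*}
The last inequality holds for small $h$, because $\Phi_k\ge1$, and $\Phi_k\le C$ when
$\mu_k\le1$. The right side is $O(h^{0.04})$. By \eqref{eq:spread},
\begin{equation}\label{eq:d}
 d_k\le5h\big(\delta+C_*m_k\Phi_k^{0.6}\big)=O(h^{0.04}).
\end{equation}
The same estimate holds at every step $j\in[k_0,k]$.

Put $z=h\Phi_k^2$. By \eqref{eq:d} and the choice of $\Gamma$, $d_k\le\min\{z,1\}/10$. Hence
$e^{d_k}\le1+z/(3+z)=(1+2z/3)/(1+z/3)$. Since $b_k=\partial_\xi F_k$,
\[
 m_{k+1}\ge e^{-d_k}\int_{I_2}b_k\hat r_k\dd\xi
 =e^{-d_k}\Big(m_k+\frac{2h}3\big(\Phi_k^3-G_k^3\big)\Big)
 \ge e^{-d_k}m_k\Big(1+\frac{2z}3\Big)\ge m_k\Big(1+\frac z3\Big).
\]
This extends \eqref{eq:growth} to $j=k$.

To extend \eqref{eq:dsum}, consider first the steps $j\in[k_0,k]$ with $h\Phi_j^2\le1$. The
sequence $v_j=\Gamma+m_j$ is nondecreasing. It satisfies $v_j\le\Phi_j$ and
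$v_{j+1}\ge v_j(1+\frac13hm_j\Phi_j)$. Since $1-(1+t)^{-0.4}\ge t/4$ for $0\le t\le\frac13$,
\[
 v_j^{-0.4}-v_{j+1}^{-0.4}\ge\tfrac1{12}hm_j\Phi_j^{0.6}.
\]
So these steps contribute at most $10\sqrt\delta+60C_*\Gamma^{-0.4}=10\sqrt\delta+0.3$ to
$\sum d_j$. At each remaining step, $1\le m_j\le h^{-0.6}$ and $m_{j+1}\ge\frac43m_j$. There are
$O(\log(1/h))$ such steps, and by \eqref{eq:d} they contribute $o(1)$. Thus
$\sum_{k_0\le j\le k}d_j\le1$.

Finally, let $k_0\le j\le k$. By \eqref{eq:layer1} and \eqref{eq:spread},
$\beta_j\le C(1+M_j^{3/2})$. Since $M_j^{1/2}\le h^{-0.3}$, \eqref{eq:E} gives
$\|E_j\|_\infty\le C(1+M_j)$. The first inequality in \eqref{eq:zeta} then yields
$\zeta_j\le1+Ch(1+M_j^2)$. On the other hand, \eqref{eq:growth} gives
\begin{equation}\label{eq:M}
 M_{j+1}\ge M_j\big(1+\tfrac13h(1+M_j^2)\big).
\end{equation}
Hence $\zeta_j\le(M_{j+1}/M_j)^C$, and
\[
 \Lambda_{k+1}\le\Lambda_{k_0}(M_k/M_{k_0})^C\zeta_k\le h^{-C}.
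\]
In particular $k+1$ is regular, and therefore good.

\emph{Step 4: the last steps.} By \eqref{eq:start} and \eqref{eq:M}, $M_j$ reaches $1$ within
$4h^{-1}\log(1/(c\delta))+1$ steps after $k_0$. After that, it passes from $2^i$ to $2^{i+1}$
within $3\cdot4^{-i}h^{-1}+1$ steps, as long as the induction continues. For small $\delta$ and
$h$, the total number of steps needed to exceed $h^{-0.6}$ is less than
$(\delta^{-1/2}-1)/h$. Consequently there is a good step $k_1$ with $M_{k_1}>h^{-0.6}$ and
$\Lambda_{k_1}\le h^{-C}$. Fix $s$ with $m_{k_1}>h^{-0.6}$.

Suppose that a step $k$ satisfies $\Lambda_k\le h^{-C}$, $m_k>h^{-0.6}$ and $\beta_k<5/h$. By
\eqref{eq:zeta}, $\Lambda_{k+1}$ is again bounded by a power of $1/h$. By \eqref{eq:E},
$|E_k|\le Ch^{-0.51}\le m_k/4$. The part of $I_2$ on which $F_k\ge m_k/2$ carries at least half
of the integral $m_k$, and there $r_k\ge2h(m_k/4)^2$. Thus
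\[
 m_{k+1}\ge hm_k^3/16 .
\]
If $\beta_{k_1}$ and $\beta_{k_1+1}$ are both less than $5/h$, two applications give
$m_{k_1+2}\ge ch^{-1.4}$, and so $\beta_{k_1+2}\ge5/h$. Hence one of $k_1,k_1+1,k_1+2$ has the
required properties.
\end{proof}

\subsection{Divergence above the critical step size}

\begin{theorem}[divergence]\label{thm:div}
Fix $\omega>\pi/2$. There is $p_0$ such that the following holds for $n\ge p\ge p_0$ and
$h\ge h_p(\omega)$. Among the pairs $(A,W(0))$ with $A$ satisfying \eqref{eq:spec} and $W(0)$
orthonormal, there is a nonempty open set on which the iterates of \eqref{eq:Euler} satisfy
$\|W(k)\|\to\infty$.
\end{theorem}

\begin{proof}
The iteration depends only on $hA$, so by scaling $A$ down we may assume $h=h_p(\omega)\le1$.
Choose $\ell\in(\pi/2,2]$ with $\ell<\omega$. Propositions \ref{prop:blow} and
\ref{prop:transfer} provide a matrix $A$ with simple eigenvalues in $(0,1)$, an orthonormal
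$W(0)$ and a step $k$ such that
\[
 \|W(k)^TAW(k)\|\ge\big(\sqrt{5/h}-o(1)\big)^2>4/h .
\]
For this $k$, the strict inequality persists in a neighborhood of $(A,W(0))$. Lemma
\ref{lem:escape} completes the proof.
\end{proof}

In these examples $h\lambda_1\le h_p(\omega)<1$. By \eqref{eq:mult}, the principal eigenframes
are still linearly stable. Theorems \ref{thm:conv} and \ref{thm:div}, with $\omega$ tending to
$\pi/2$ from either side, give the critical step size.

\begin{corollary}\label{cor:main}
As $p\to\infty$, we have $h^*_{n,p}\log^2p\to\pi^4/2$, uniformly in $n\ge p$. The same is true
if convergence is replaced by boundedness in the definition of $h^*_{n,p}$.
\end{corollary}

\section{Appendix}\label{sec:app}

\subsection{Proofs of lemmas in Sections \ref{sec:prelim} and \ref{sec:conv}}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Let $b=\|X\|^2>4/h$. Choose unit vectors $u,v$ with $Xv=\sqrt b\,u$ and $X^Tu=\sqrt b\,v$. Since
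$v^TT(H)v=v^THv=b$,
\[
 u^TX^+v=\sqrt b\,\big(1+hu^TAu-hb\big)\le-2\sqrt b .
\]
So $\|X\|$ at least doubles at this step and at every later step. Finally, $\|W\|\ge\|X\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Let $r=\lceil l/2\rceil$. The Hermitian matrix $-i\Sigma(H)$ has spectrum symmetric about zero,
so its $r$th largest eigenvalue is $s_l(\Sigma(H))$. Let the columns of $V$ be orthonormal
eigenvectors for its $r$ largest eigenvalues. Put $P=VV^*$ and $S=i\Sigma(P)$. The matrix $S$ is
Hermitian; call its eigenvalues $t_1\ge\dots\ge t_p$. Since
$\tr(\Sigma(H)P)=-\tr(H\Sigma(P))$, the trace inequality for Hermitian matrices and
\eqref{eq:abel} give
\begin{equation}\label{eq:dual}
 r\,s_l(\Sigma(H))\le\tr(HS)\le\sum_jb_jt_j\le\sum_jf_j\max\{t_j,0\}.
\end{equation}

We now count the positive eigenvalues of $S$. The matrix $S+iP$ is lower triangular with
diagonal entries $iP_{jj}$. For $\operatorname{Im}z<0$ it follows that
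\[
 \prod_j\frac{z-iP_{jj}}{z-t_j}=\det\big(I_r+iV^*(S-z)^{-1}V\big).
\]
The matrix on the right has Hermitian part at least $I_r$, so its eigenvalues lie in the right
half-plane. The sum of their principal arguments is continuous in $z$ and at most $\pi r/2$.
This sum equals $\sum_j[\arg(z-iP_{jj})-\arg(z-t_j)]$, with arguments taken in $(-\pi,0)$.
Indeed, both are continuous arguments of the same function, and both tend to zero as
$z\to-i\infty$. Let $z$ tend to a number $t>0$ that is not an eigenvalue of $S$. We obtain
\[
 \pi\,\#\{j:t_j>t\}\le\frac{\pi r}2+\sum_j\arctan\frac{P_{jj}}t\le\frac{\pi r}2+\frac rt .
\]
Thus $t_j\le r/(\pi(j-r/2))$ for $j>r$. Moreover,
$\sum_{j\le r}|t_j|\le\sqrt r\,\|S\|_2\le\sqrt r\,\|P\|_2=r$. Substituting in \eqref{eq:dual},
\[
 s_l(\Sigma(H))\le f_1+\frac1\pi\sum_{j>r}\frac{f_j}{j-r/2}.
\]
The lemma follows from $1+3/\pi<2$ and the bounds
\[
 \sum_{r<j\le l}\frac1{j-r/2}\le2,\qquad
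 \sum_{j>l}\Big(\frac1{j-r/2}-\frac1j\Big)\le\sum_{j>r}\frac r{j^2}\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Let $H=W^TAW$ and $T=T(H)$. For $v\in\R^p$ put $u=v-hTv$, so that $W^+v=Wu+hAWv$. Using
$v^TTv=v^THv$, we get
\begin{align*}
 |W^+v|^2\ge\tfrac12|u|^2+2hu^THv
 &=\tfrac12|v|^2+hv^THv+\tfrac12h^2|Tv-2Hv|^2-2h^2|Hv|^2\\
 &\ge\tfrac12|v|^2+h\big(1-2h\|H\|\big)v^THv\ge\tfrac12|v|^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of lemmas in Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:local}]
We work in the variable $u$ of \eqref{eq:xi}, in which $b=b_k$ is supported in
$[0,\pi\ell/\eps]$. Substitute $\tan(\theta'/2)=e^{-v}$ in the definition of $\tilde b$. This
gives
\[
 \pi\tilde b(\theta)=\mathrm{p.v.}\!\int b(v)
 \Big[\frac1{e^v\tan(\theta/2)-1}+\frac1{1+e^{2v}}\Big]\dd v .
\]
For $-\pi<\theta\le0$ the bracket lies in $[-1,1]$. This proves the bound off the arc, the point
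$\theta=\pi$ following by continuity. On the arc, the formula becomes
\begin{equation}\label{eq:kernel}
 -\pi\tilde b(u)=\int_{-\infty}^ub(v)\dd v+(K*b)(u)-\int\frac{b(v)}{1+e^{2v}}\dd v,\qquad
 K(t)=\frac{\sgn t}{e^{|t|}-1},
\end{equation}
where the convolution is a principal value. After multiplication by $\eps/\pi$, the first term
is $F_k$ and the other two form $E_k$.

The kernel $K$ differs from the truncated Hilbert kernel $t^{-1}\mathbf 1_{|t|<1}$ by an
integrable function. Convolution with $K$ is therefore bounded on $L^2(\mathrm du)$, and
\eqref{eq:kernel} gives $\|\partial_u\tilde b\|_{L^2(\mathrm du)}\le C\|b\|_{H^1(\mathrm du)}$.
With $r_j=(1+ha-hb_j)^2+h^2\tilde b_j^2\le\zeta_j^2$, we have
\[
 \partial_ub_{j+1}=r_j\partial_ub_j+2hb_j(1+ha-hb_j)\,\partial_u(a-b_j)
 +2h^2b_j\tilde b_j\,\partial_u\tilde b_j .
\]
Now $hb_j\le\zeta_j-1$, $h|\tilde b_j|\le\zeta_j$ and $a=b_0$. Hence
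\[
 \|b_{j+1}\|_{H^1}\le\big(\zeta_j^2+C\zeta_j(\zeta_j-1)\big)\max_{i\le j}\|b_i\|_{H^1}
 \le\zeta_j^C\max_{i\le j}\|b_i\|_{H^1}.
\]
Since $\|a\|_{H^1}\le C/h$, every regular $k$ satisfies $\log(1+\|b_k\|_{H^1})\le Ch^{-0.01}$.

Split the convolution at $|t|=\rho\le1$. Use the oddness of $K$ and the inequality
$|b(u)-b(v)|\le|u-v|^{1/2}\|b\|_{H^1}$ near the origin. This gives
\[
 \|K*b\|_\infty\le C\rho^{1/2}\|b\|_{H^1}+C\|b\|_\infty\big(1+\log(1/\rho)\big).
\]
Take $\rho=(1+\|b\|_{H^1})^{-2}$. The last term of \eqref{eq:kernel} is at most $\|b\|_\infty$
in modulus, so \eqref{eq:E} follows.

For the final assertion, split $b$ into its parts supported in $\xi\le\xi_1$ and in
$\xi\ge\xi_2$. The preceding argument applies to the first part, whose $H^1$ norm is at most
that of $b$. On $[0,\xi_1]$, the second part contributes at most $C\beta_ke^{-c/\eps}$ to $E_k$.
This is $O(h)$, because $\beta_k\le\exp(2h^{-0.01})$.
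\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:op}]
The map $v\mapsto(\Psi_\nu v)_\nu$ is an isometry, and $\Op(f)$ is the compression of
$\bigoplus_\nu\mathcal L(f_\nu)$ by it. This proves the statements on adjoints, positivity and
norms. The map $\Sigma$ commutes with left and right multiplication by diagonal matrices, which
gives the formula for $\Sigma(\Op(f))$.

Conjugation by $\operatorname{diag}(e^{ij\tau/D})$ translates the symbol of a Laurent matrix by
$\tau/D$. Writing $\psi$ as a Fourier integral, we obtain
\[
 \|[\Psi_\mu,\mathcal L(g_\nu)]\|\le C\rho\int|\hat\psi(\tau)|\,|\tau|^{1-1/q}\dd\tau\le C\rho .
\]
Now
\[
 \Op(f)\Op(g)=\sum_{|\nu-\mu|\le1}
 \Psi_\nu\mathcal L(f_\nu)\Psi_\nu\Psi_\mu\mathcal L(g_\mu)\Psi_\mu .
\]
Replace $g_\mu$ by $g_\nu$, and move $\Psi_\nu\Psi_\mu$ to the right of $\mathcal L(g_\nu)$.
Since $\sum_\mu\Psi_\mu^2=I$, the result is $\Op(fg)$. The error has the form
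$\sum_{|\nu-\mu|\le1}\Psi_\nu Z_{\nu\mu}\Psi_\mu$ with $\|Z_{\nu\mu}\|\le C\rho\|f\|_\infty$.
It is the compression of a block tridiagonal operator, so its norm is at most
$3\max\|Z_{\nu\mu}\|$.

On the indices $|j-\nu D|\le D/4$, the principal submatrix of $\Op(g)$ is a Toeplitz matrix with
symbol $g_\nu$. Its quadratic form at the normalized vector $(e^{-ij\theta})_j$ is a Fej\'er
mean of $g_\nu$ at $\theta$, of order comparable to $D$. The Fej\'er kernel is bounded by
$CD/(1+D^2t^2)$ for $|t|\le\pi$. So this mean differs from $g_\nu(\theta)$ by at most
$C\rho\int|\tau|^{1-1/q}(1+\tau^2)^{-1}\dd\tau\le C\rho$. This proves the lower bound.
\end{proof}

\subsection{Proof of the lemma in Section \ref{sec:sharp}}

\begin{proof}[Proof of Lemma \ref{lem:first}]
(i) The right side of \eqref{eq:limit} is a polynomial vector field $\mathcal V$ on
$C[0,\xi_1]$. Local solutions exist and remain nonnegative. Let $\overline U(\xi)$ be the
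maximum of $U(t,\xi)$ over a compact interval of existence starting at $t=0$. For fixed $\xi$,
\eqref{eq:limit} is a logistic equation with initial value at most $1$. Therefore
\[
 \overline U(\xi)\le1+\Big(\int_0^\xi\overline U\Big)^2 .
\]
This gives $\arctan\int_0^\xi\overline U\le\xi$, and hence $\overline U\le\sec^2\xi$. The bound
implies global existence.

(ii) Suppose that $k$ is regular and $b_k\le\sec^2\xi_1+1$ on $[0,\xi_1]$. By \eqref{eq:r} and
the last assertion of Lemma \ref{lem:local},
\[
 b_{k+1}=b_k+h\mathcal V(b_k)+O(h^{1.49})\qquad\text{in }C[0,\xi_1].
\]
The field $\mathcal V$ is Lipschitz on bounded sets, uniformly in $s$. The discrete Gronwall
inequality gives an error $O(h^{0.49})$ up to time $t_1$. For small $h$, this also maintains the
assumed bound on $b_k$.

(iii) Let $\underline U(\xi)=\liminf_{t\to\infty}U(t,\xi)$. At a point where $a(\xi)=1$, the
solution is positive. Comparison with a logistic equation and Fatou's lemma give
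\[
 \underline U(\xi)\ge1+\Big(\liminf_{t\to\infty}\int_0^\xi U\Big)^2
 \ge1+\Big(\int_0^\xi\underline U\Big)^2 .
\]
So $\arctan\int_0^\xi\underline U$ increases by at least $\ell_0$ across the given subinterval.
At its right endpoint, $\int_0^\xi\underline U\ge\tan\ell_0$ and
$\underline U(\xi)\ge\sec^2\ell_0$. Both assertions follow.
\end{proof}

\end{document}
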